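\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Large-System Tracking of User Activity with Fixed Signatures: Multiuser Efficiency and Maximum Load at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiuser detection when $K$ users keep fixed signatures of length $N$, while their symbols evolve as independent stationary finite-state Markov chains in continuous time. The receiver knows the initial state and must track the users from there. For Gaussian signatures and fixed load $K/N$, we prove a decoupling principle in which the multiuser efficiency is an operator, and in steady state a function of frequency. Our main result concerns high signal-to-noise ratio $\gamma$, a common power limit, and transitions of unit size at mean rate $\nu$, as in on--off activity. Let the load be $\kappa\gamma/(4\nu\ln^2\gamma)$ and let $N$ grow faster than $\ln^2\gamma$. For $0<\kappa<1$, the smallest zero-delay error probability on a fixed frame, over all signature sets and all detectors, is asymptotically $\artanh(\sqrt\kappa)/\sqrt\kappa$ times that of a single user. Random binary signatures with a decision-feedback detector approach this value. For $\kappa\ge1$, no design stays within a constant factor of a single user. In the same regime we find the exact tradeoff between load, delay and error probability.
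\end{abstract}

\section{Introduction}

The users of a random-access channel come and go, but they usually keep their signatures. A receiver that knew who was active a moment ago therefore has only a few changes to find. Biglieri and Lops~\cite{Big07} formulated the Bayesian detector that exploits this memory. Its state space is exponential in the number of users, which makes it hard both to run and to analyze.

Tauste Campo, Guill\'en i F\`abregas and Biglieri~\cite{Tau11} analyzed the large-system limit when the memory is discarded. They used the replica method~\cite{Tan02,Guo05} to locate the loads at which good and bad solutions coexist at high signal-to-noise ratio (SNR), and they asked how large a load is compatible with a given error probability. The static replica formula has since been proved for Gaussian signatures~\cite{Ree16,Bar16}. A replica analysis for discrete-time Markov activity, based on a scalar fixed-point equation, appears in~\cite{Big08}.

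Our goal is to answer the load question when the memory is used in full and the signatures stay fixed. The reuse of one signature matrix is the source of the difficulty. Successive observations are not fresh random measurements, and the residual interference is correlated in time. We work in continuous time, with independent stationary finite-state users and a known initial state.

We first treat Gaussian signatures at finite SNR. Each user then sees Gaussian interference whose covariance is proportional to that of its own estimation error. The fixed-point equation is an operator equation. On any finite frame it has a single solution at all but countably many SNRs, and in steady state the efficiency becomes a function of frequency.

The main result, Theorem~\ref{thm:main}, optimizes over the signatures as well. For a common power limit and unit transitions at rate $\nu$, the largest load at which users can be tracked with an error probability of single-user order is, at high SNR $\gamma$ and for $N\gg\ln^2\gamma$,
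\[
 \frac KN\sim\frac{\gamma}{4\nu\ln^2\gamma}.
\]
Below this load we find the optimum error probability, including its constant, as a function of the decision delay. The converse holds for every signature matrix, and a simple decision-feedback detector matches it.

The single-user asymptotics are due to Wonham~\cite{Won65} and to Khasminskii and Zeitouni~\cite{Kha96}. One-shot identification of sparse active users is treated in~\cite{Fle09,Che17}. For changing signals, \cite{Zin13} proposes message-passing algorithms and \cite{Vas16} reviews stability guarantees based on restricted isometry. The exact analysis of~\cite{Man17} concerns a static signal and fresh measurements. None of these gives the optimum tracking error with a fixed matrix.

Several of our tools are borrowed. The finite-SNR proof combines state evolution~\cite{Jav13}, an area argument as in~\cite{Mon06}, and an operator version of the sliding method~\cite{Ber91}. The known initial state acts as the seed does in spatial coupling~\cite{Don13}. The detector combines decision feedback~\cite{Cio95} with the thresholding used for sparse superposition codes~\cite{Jos14}. The converse uses Duncan's theorem~\cite{Dun70} and a sampling inequality from~\cite{Rud07}.

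Section~\ref{sec:model} sets up the model. Section~\ref{sec:eff} gives the decoupling principle, and Section~\ref{sec:load} the high-SNR optimum and the maximum load. Section~\ref{sec:concl} concludes. The proofs are in the appendices; those for Section~\ref{sec:load} do not depend on Section~\ref{sec:eff}.

\section{System Model}\label{sec:model}

The received signal $y_t\in\RR^N$ obeys
\begin{equation}\label{eq:model}
 \dd y_t=\sqrt\gamma\,S\,b_t\,\dd t+\dd w_t,\qquad t\ge0.
\end{equation}
Here $S\in\RR^{N\times K}$ has the signatures $s_1,\dots,s_K$ as columns, $w$ is a standard Brownian motion, and $\gamma$ is the SNR per user per unit time. The load is $\beta=K/N$.

The components $b^1,\dots,b^K$ are independent copies of a stationary irreducible Markov chain on a finite set $\Xc\subset\RR$, with $|\Xc|\ge2$. They are independent of $S$ and $w$. The chain is fixed throughout, and $\nu$ is its mean number of transitions per unit time. We say that it has \emph{unit steps} if $\Xc$ consists of consecutive integers and every transition is $\pm1$. Examples are on--off activity on $\{0,1\}$, and the ternary alphabet $\{-1,0,1\}$ when a user picks a sign each time it becomes active.

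The receiver knows $S$ and $b_0$. A \emph{detector with delay} $\tau$ computes $\hat b_t$ from these and from $y_{[0,t+\tau]}$. Its error probability on a frame of length $T$ is
\[
 P_e=\frac1{KT}\sum_{k=1}^K\int_0^T\Pr\{\hat b^k_t\ne b^k_t\}\,\dd t .
\]

\subsection{The equivalent single-user channel}

Let $G$ be a bounded positive semidefinite operator on $L^2[0,T]$. By \emph{channel $G$} we mean that one copy $b$ of the chain is observed through $b_0$ and $G^{1/2}b+\dot w$, where $\dot w$ is white Gaussian noise. For invertible $G$, this amounts to observing $b$ in Gaussian noise of covariance $G^{-1}$.

We write $I_T(G)$ for the mutual information of this channel given $b_0$. We write $\Ec_T(G)$ for the covariance operator of the error of the posterior mean of $b$. The order of positive semidefinite operators is denoted by $\preceq$. The \emph{compression} of an operator $A$ to an interval is $PAP$, where $P$ restricts functions to that interval.

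\subsection{A note on the assumptions}

Model~\eqref{eq:model} is the continuous-time counterpart of the model in~\cite{Tau11}. It describes states that last for many signature periods, and does not include fresh data in every period. Knowledge of $b_0$ only strengthens the converse results, but our detectors rely on it. No replica assumption is used.

\section{Large-System Multiuser Efficiency}\label{sec:eff}

In this section $S$ has independent $\mathcal N(0,1/N)$ entries, and $K,N\to\infty$ with $K/N\to\beta\in(0,\infty)$. Unit steps are not required. The multiuser efficiency is an operator $\eta$ on $L^2[0,T]$ that solves
\begin{equation}\label{eq:fp}
 \eta^{-1}=\Id+\beta\gamma\,\Ec_T(\gamma\eta).
\end{equation}
The associated free energy is
\begin{equation}\label{eq:free}
 \F_T(\eta)=I_T(\gamma\eta)+\frac1{2\beta}\tr(\eta-\Id-\ln\eta).
\end{equation}
It is defined for invertible $0\preceq\eta\preceq\Id$ with $\Id-\eta$ of trace class.

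\begin{thm}\label{thm:dec}
Fix $T$ and $\beta$.
\begin{enumerate}
\item[(a)] Equation~\eqref{eq:fp} has a smallest solution $\eta_T^-$ and a largest solution $\eta_T^+$. They coincide for all but countably many $\gamma$.
\item[(b)] For every $\gamma$, $K^{-1}I(b;y_{[0,T]}\mid S,b_0)\to\min\F_T=\F_T(\eta_T^+)$.
\item[(c)] Suppose that $\eta_T^-=\eta_T^+=\eta$. For each $t\in[0,T]$, the minimum error probability in detecting $b_t^k$ from $(S,b_0,y_{[0,T]})$ converges to that of channel $\gamma\eta$. The error covariance of the posterior mean of $b^k$ converges in trace norm to $\Ec_T(\gamma\eta)$. For every $\epsilon>0$, message passing comes within $\epsilon$ of the limiting error probability in $O(K^2)$ operations, with a constant depending on $\epsilon$, $T$ and the model.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:dec}.
\end{IEEEproof}

The choice $t=T$ gives the causal Bayesian detector. In the memoryless setting of~\cite{Tau11}, solutions coexist on whole intervals of SNR. Part (a) shows that this cannot happen here.

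To describe the steady state, call an even function $\zeta(\omega)\le1$ \emph{admissible} if $\inf\zeta>0$ and $1-\zeta$ is integrable. Let $\zeta_T$ be the compression to $[0,T]$ of the Fourier multiplier $\zeta$, and put $\mathcal I(\gamma\zeta)=\liminf_T T^{-1}I_T(\gamma\zeta_T)$.

\begin{thm}\label{thm:spec}
Fix $\beta$ and $\gamma$. Translate the frame to $[a-T,a]$, and let first $T\to\infty$ and then $a\to\infty$. Then $\eta_T^+$ and $\Ec_T(\gamma\eta_T^+)$ converge strongly on $L^2(\RR)$ to Fourier multipliers $\eta(\omega)$ and $e(\omega)$, and
\[
 \eta(\omega)=\frac1{1+\beta\gamma\,e(\omega)}.
\]
Moreover,
\begin{equation}\label{eq:rate}
 \lim_{T\to\infty}\frac{\min\F_T}{T}
 =\min_{\zeta\ \mathrm{admissible}}\left\{\mathcal I(\gamma\zeta)+\frac1{2\beta}\int(\zeta-1-\ln\zeta)\frac{\dd\omega}{2\pi}\right\},
\end{equation}
and $\eta(\omega)$ attains the minimum.
\end{thm}
\begin{IEEEproof}
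See Appendix~\ref{app:spec}.
\end{IEEEproof}

The error spectrum $e$ is integrable, so the interference is concentrated at low frequencies. A transition also has energy at high frequencies. This is why very large loads are possible.

\section{Maximum System Load and Detection Delay}\label{sec:load}

\subsection{The optimum error probability at high SNR}

From now on the chain has unit steps. A single user needs a time of about $2\ln\gamma/\gamma$ to reveal a transition. Its optimum zero-delay error probability is asymptotic to~\cite{Won65,Kha96}
\[
 p=\frac{2\nu\ln\gamma}{\gamma}.
\]
Define
\[
 d(\kappa)=\frac{\artanh\sqrt\kappa}{\sqrt\kappa}\quad(0<\kappa<1),\qquad d(\kappa)=\infty\quad(\kappa\ge1).
\]

\begin{thm}\label{thm:main}
Assume unit steps and a known initial state. Let $\gamma\to\infty$, with $K$, $N$ and $T\ge1$ depending on $\gamma$ in such a way that
\[
 \frac{4\nu\beta\ln^2\gamma}{\gamma}\to\kappa\in(0,\infty).
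\]
Let the delay be $\tau=2\theta\ln\gamma/\gamma$, with $\theta\ge0$ fixed.
\begin{enumerate}
\item[(a)] For all signatures with $\|s_k\|\le1$ and all detectors with delay $\tau$,
\[
 \liminf P_e/p\ge(d(\kappa)-\theta)^+ .
\]
\item[(b)] Suppose that $\kappa<1$ and $N/(\ln\gamma\,\ln(\gamma T))\to\infty$. Let $S$ have independent equiprobable entries $\pm1/\sqrt N$. For every $\epsilon>0$, the detector of Section~\ref{sec:det}, with suitable fixed parameters, satisfies
\[
 \limsup P_e/p\le(d(\kappa)-\theta)^++\epsilon,
\]
where $P_e$ is averaged over $S$.
\item[(c)] If $\kappa>1$, then $P_e\ge\gamma^{-1/\sqrt\kappa-o(1)}$ for all signatures with $\|s_k\|\le1$ and all detectors, even with unlimited delay.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:conv} for (a) and (c), and Appendix~\ref{app:ach} for (b).
\end{IEEEproof}

At zero delay, a single user would reach the same error probability with a fraction $1/d(\kappa)$ of the SNR. Under the conditions of (b), the optimum asymptotic multiuser efficiency of tracking is therefore $\sqrt\kappa/\artanh\sqrt\kappa$.

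For comparison, consider a detector without memory, which sees only the increment of $y$ over an interval of length at most one. It receives at most $\frac N2\ln(1+\beta\gamma\operatorname{Var}b^1_0)$ nats about $b_t$. By Fano's inequality, its error probability can vanish only if $\beta=O(\ln\gamma)$.

\subsection{A decision-feedback detector}\label{sec:det}

Put $L=\ln\gamma$ and measure time in units of $2L/\gamma$. The model becomes
\begin{equation}\label{eq:norm}
 \dd y_t=\sqrt{2L}\,S\,b_t\,\dd t+\dd w_t,\qquad Kp=(\kappa+o(1))\frac{N}{2L}.
\end{equation}
Each user now makes transitions at mean rate $p$, where $\ln(1/p)\sim L$. The delay is $\theta$, and the frame length is $\bar T=\nu T/p$.

The detector has a look-ahead $D>d(\kappa)$, a margin $\rho$ and a step $\Delta$. It computes estimates $x_i$ of $b_{i\Delta}$, starting from $x_0=b_0$. Consider step $i$, with $t=i\Delta$. Let $\hat x_u=x_j$ for $u\in[j\Delta,(j+1)\Delta)$ and $j<i$, and let $\hat x_u=x_{i-1}$ for $u\ge t$. Cancel the estimated interference:
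\[
 \dd r_u=\hat x_u\,\dd u+S^{\top}\big((2L)^{-1/2}\dd y_u-S\hat x_u\,\dd u\big).
\]
For $u<0$, set $b_u=\hat x_u=b_0$ and $\dd r_u=b_0\,\dd u$. With
\begin{equation}\label{eq:psi}
 \psi(u)=\frac{\sinh(\sqrt\kappa(D-u))}{\sinh(\sqrt\kappa D)},
\end{equation}
form averages over the past, the present and the future:
\[
 a=\frac1{32}\int_{t-32}^t\dd r_u,\qquad
 c=\frac1\Delta\int_t^{t+\Delta}\dd r_u,\qquad
 z=-\int_t^{t+D}\psi'(u-t)\,\dd r_u .
\]
Let $[\cdot]$ denote rounding to the nearest point of $\Xc$. The decision is
\begin{equation}\label{eq:rule}
 x_i^k=\begin{cases}[a_k]&\text{if }|z_k-[a_k]|\le1-2\rho,\\ [c_k]&\text{otherwise.}\end{cases}
\end{equation}
The output $\hat b_t$ is $x_i$ for the largest $i$ with $i\Delta\le t-(D-\theta)^+$, or $b_0$ if there is no such $i$. This respects the delay $\theta$. Each step costs $O(NK)$ operations.

The filter~\eqref{eq:psi} balances noise against interference from transitions that have not yet been detected. Their total variance in $z_k$ is about $g/(2L)$, where
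\begin{equation}\label{eq:g}
 g=\int_0^D(\psi'^2+\kappa\psi^2)=\sqrt\kappa\coth(\sqrt\kappa D).
\end{equation}
False alarms can be made rarer than transitions when $g<1$, which is the condition $D>d(\kappa)$.

\subsection{Maximum load under error and delay constraints}

\begin{cor}\label{cor:load}
In the setting of Theorem~\ref{thm:main}, assume $\|s_k\|\le1$ and $N/(\ln\gamma\ln(\gamma T))\to\infty$. Require $P_e\le\xi p$, with $\xi>0$ fixed. If $\theta+\xi>1$, the maximum load over all signature sets and detectors is
\[
 \beta_{\max}\sim m^2\frac{\gamma}{4\nu\ln^2\gamma},\qquad m=\tanh\big((\theta+\xi)m\big),\quad m>0.
\]
That is, the requirement can be met for large $\gamma$ if $\kappa<m^2$, and cannot be met if $\kappa>m^2$. If $\theta+\xi\le1$, it cannot be met for any $\kappa>0$.
\end{cor}
\begin{IEEEproof}
On $(0,1)$ the function $d$ increases from $1$ to $\infty$, and $d(m^2)=\theta+\xi$. Apply parts (a) and (b) of Theorem~\ref{thm:main}.
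\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

With fixed Gaussian signatures and a known initial state, the residual interference in tracking is colored, and the multiuser efficiency depends on frequency. At high SNR, for unit steps and a common power limit, we have found the optimum tradeoff between load, delay and error probability over all signature sets. Memory raises the load from $O(\ln\gamma)$ to order $\gamma/\ln^2\gamma$. For $N\gg\ln^2\gamma$, neither designed signatures nor exhaustive detection improve the first-order performance of random signatures with decision feedback.

We have not determined the load at which an unknown initial state can be acquired efficiently. The high-SNR optimum for transitions of unequal size also remains open.

\appendices

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

We give each user a side channel. It shows $\sqrt h\,\mathbf 1_{b_t}$ in independent white noise on $[0,T]$, where $\mathbf 1_x\in\RR^{\Xc}$ is the indicator vector of $x$. Informations and errors in this appendix include that output. The theorem concerns $h=0$. We use three standard properties.
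\begin{enumerate}
\item[(P1)] $\Ec_T(G)$ decreases with $G$ and $h$, and is bounded by the covariance operator of $b$.
\item[(P2)] $\Ec_T(G)$ is continuous in $(G,h)$, from operator norm to trace norm. The minimum mean-square error (MMSE) of any bounded function of $b$ is also continuous.
\item[(P3)] $I_T(G')\le I_T(G)+\frac12\tr[(G'-G)\Ec_T(G)]$. Also, $I_T$ is concave in $h$, and its derivative is half the time integral of the MMSE of $\mathbf 1_{b_t}$.
\end{enumerate}
Property (P1) is data processing. For (P2), the relative entropy between the joint laws of input and output under $G$ and $G'$ is $\frac12\EE\|(G^{1/2}-G'^{1/2})b\|^2$, and similarly for $h$. Pinsker's inequality then applies. Property (P3) is the matrix information--MMSE relation together with concavity~\cite{Ree18}. It extends from finite dimensions by projecting the input: the errors converge by the same entropy bound, and the informations are integrals of the errors over SNR.

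Let $\Psi(\eta)=(\Id+\beta\gamma\Ec_T(\gamma\eta))^{-1}$. This map is increasing. By (P1) and (P2), its iterates from $0$ and from $\Id$ converge in trace norm to the smallest and largest solutions.

The operator $\gamma\eta_T^+$ increases with $\gamma$ and $h$. It is right-continuous in them, because a decreasing limit of largest solutions is a solution that dominates the largest one.

\subsection{Uniqueness}

\begin{lem}\label{lem:slide}
Let $\eta$ solve~\eqref{eq:fp} for $(T,\beta,\gamma,h)$, and let $\eta'$ solve it for $(T',\beta',\gamma',h)$, where $\beta\le\beta'$ and $\gamma>\gamma'$. For $\ell\le\min(T,T')$, let $R_\ell$ be the compression of $(\gamma\eta)^{-1}$ to $[0,\ell]$. Let $G'_\ell$ be the compression of $\gamma'\eta'$ to $[T'-\ell,T']$, translated to $[0,\ell]$. Then $R_\ell^{-1}\succeq G'_\ell$.
\end{lem}
\begin{IEEEproof}
Put $\delta=1/\gamma'-1/\gamma>0$, and write
\[
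 (G'_\ell)^{-1}-R_\ell=\delta\,\Id+A_\ell .
\]
The operators $\eta$ and $\eta'$ differ from $\Id$ by Hilbert--Schmidt operators and are bounded below. Hence $A_\ell$, extended by zero, is norm-continuous in $\ell$ and tends to $0$ as $\ell\to0$. We show that
\begin{equation}\label{eq:gap}
 A_\ell\succeq-\delta\,\Id\quad\Longrightarrow\quad A_\ell\succeq0.
\end{equation}
The bottom of the spectrum of $A_\ell$ then never lies in $[-\delta,0)$. By continuity it is never negative, which proves the lemma.

The hypothesis of~\eqref{eq:gap} says that $R_\ell^{-1}\succeq G'_\ell$. Put $E=\Ec_\ell(G'_\ell)$.

In channel $\gamma\eta$, viewed as $b$ plus colored noise, discard all outputs after time $\ell$. What remains is channel $R_\ell^{-1}$. So the compression of $\Ec_T(\gamma\eta)$ to $[0,\ell]$ is at most $\Ec_\ell(R_\ell^{-1})\preceq E$. By~\eqref{eq:fp},
\[
 R_\ell\preceq\gamma^{-1}\Id+\beta E.
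\]

In channel $\gamma'\eta'$, reveal $b$ up to time $T'-\ell$. By stationarity and the Markov property, what remains is channel $G'_\ell$. So $\Ec_{T'}(\gamma'\eta')\succeq0\oplus E$. Insert this in~\eqref{eq:fp}, invert, compress to the last interval, and invert again:
\[
 (G'_\ell)^{-1}\succeq\gamma'^{-1}\Id+\beta'E.
\]
Subtracting the two bounds gives $A_\ell\succeq0$.
\end{IEEEproof}

With $\ell=T=T'$, every solution at $\gamma$ satisfies $\gamma\eta\succeq\gamma'\eta'$ for every solution at $\gamma'<\gamma$. The open intervals with endpoints $\tr\Ec_T(\gamma\eta_T^\pm)$ are therefore disjoint for different $\gamma$. Only countably many are nonempty, and (a) follows. The same argument applies along the curve $(\beta/x,x\gamma)$, $x>0$.

The operator $\Psi(\eta)$ minimizes
\[
 \zeta\mapsto\frac\gamma2\tr[\zeta\,\Ec_T(\gamma\eta)]+\frac1{2\beta}\tr(\zeta-\Id-\ln\zeta).
\]
Hence (P3) gives $\F_T(\Psi(\eta))\le\F_T(\eta)$. When the solution is unique, the iterates from any $\eta$ converge to it, since they lie between those from $0$ and from $\Id$. It therefore minimizes $\F_T$. By right-continuity, $\eta_T^+$ is a minimizer for every $\gamma$.

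\subsection{Message passing}

Let $P$ be an orthogonal projection of rank $q$ on $L^2[0,T]$. Projecting the outputs gives $Y=\sqrt\gamma SB+Z$. Here the rows of $B\in\RR^{K\times q}$ are the coordinates of $Pb^k$, and $Z$ is standard Gaussian. Let $u_k$ be a finite list of bounded functions of $b_0^k$ and of the side output of user $k$.

For bounded smooth Lipschitz functions $f_i$ acting on rows, start from $\hat B^0=f_0(u)$ and $R^{-1}=0$, and iterate
\begin{align*}
 R^i&=Y-\sqrt\gamma S\hat B^i+\beta R^{i-1}J_i^\top,\\
 V^i&=\hat B^i+\gamma^{-1/2}S^\top R^i,\qquad \hat B^{i+1}=f_{i+1}(V^i,u).
\end{align*}
The matrix $J_i$ is the average Jacobian of $f_i$.

We use the state evolution theorem~\cite[Th.~1]{Jav13}, \cite{Ger21}. For fixed $i$, it says that averages over users of pseudo-Lipschitz functions of $(V_k^i,B_k,u_k)$, and of any further bounded per-user variables, converge to their expectations under
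\[
 V_k^i=B_k+\mathcal N(0,\gamma^{-1}\Id+\beta E^i).
\]
The noise is independent of the user's variables, and $E^i$ is the limiting second-moment matrix of $B_k-\hat B_k^i$.

Now let $P$ increase to $\Id$, let $u$ generate the side information in the limit, and let the $f_i$ approximate posterior means in $L^2$. By martingale convergence, the entropy bound behind (P2), and induction on $i$, the observation $V_k^i$ yields errors arbitrarily close to those of channel $\gamma\Psi^{i+1}(0)$.

Thus a fixed number of iterations, costing $O(K^2)$, approaches the error covariance of channel $\gamma\eta_T^-$. The same holds for the MMSE of $\mathbf 1_{b_t}$ at any given $t$.

\subsection{Optimality}

Let $\mathsf I_K(h)$ be the mutual information per user, and let $F(h)=\min\F_T$.

First take $h=0$. Subtract from output $j$ its prediction from the first $j-1$ outputs. Row $j$ of $S$ is independent of the resulting estimation errors. The signal that remains therefore has covariance $\gamma(K/N)E_{j-1}$, where $E_{j-1}$ is the error covariance of one user. Gaussian inputs maximize mutual information at a given covariance, so
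\[
 \mathsf I_K(0)\le\frac1{2K}\sum_{j=1}^N\ln\det\big(\Id+\gamma(K/N)E_{j-1}\big).
\]
The first $xN$ outputs form a system with parameters $(\beta/x,x\gamma)$. Let $\eta_x$ be its smallest solution. Message passing and Fatou's lemma give
\[
 \limsup\mathsf I_K(0)\le-\frac1{2\beta}\int_0^1\tr\ln\eta_x\,\dd x.
\]
The minimum free energy of that system is concave in $x$ and vanishes as $x\to0$. Wherever the solution is unique, it has the supergradient
\[
 \frac\gamma2\tr[\eta_x\Ec_T(x\gamma\eta_x)]+\frac1{2\beta}\tr(\eta_x-\Id-\ln\eta_x)=-\frac1{2\beta}\tr\ln\eta_x .
\]
Hence
\begin{equation}\label{eq:upper}
 \limsup\mathsf I_K(0)\le F(0).
\end{equation}

By Fubini's theorem, for almost every $\gamma$ the solution is unique for almost every $h$. Fix such a $\gamma$. Let $m_K(t,h)$ be the MMSE of $\mathbf 1_{b_t^k}$ in the multiuser system, and let $m(t,h)$ be that in channel $\gamma\eta_T^-$. Message passing gives $\limsup m_K\le m$. By (P3), almost everywhere,
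\[
 \mathsf I_K'(h)=\frac12\int_0^T m_K\,\dd t,\qquad F'(h)=\frac12\int_0^T m\,\dd t .
\]
The information $\mathsf I_K(H)$ is at least that of the side channel alone. Taking $\eta=\Id$ shows that $F(H)$ exceeds the latter by at most $\epsilon_H=\frac\gamma2\tr\Ec_T(0)|_{h=H}$. This tends to $0$ as $H\to\infty$. Therefore
\begin{equation}\label{eq:area}
 \mathsf I_K(0)\ge F(0)+\frac12\int_0^H\!\!\int_0^T(m-m_K)\,\dd t\,\dd h-\epsilon_H .
\end{equation}
The negative part of $m-m_K$ tends to zero in $L^1$ on bounded sets. So \eqref{eq:upper} and \eqref{eq:area} imply that $\mathsf I_K(0)\to F(0)$, and that $m_K\to m$ in $L^1$ on bounded sets. Monotonicity and continuity in $\gamma$ extend the first limit to every $\gamma$. This proves (b).

The functions $m_K$ are equicontinuous in $t$ and decrease with $h$ and $\gamma$. By right-continuity of $\eta_T^+$, it follows that $\liminf m_K(t,0)$ is at least the MMSE in channel $\gamma\eta_T^+$, for every $t$ and $\gamma$.

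If $\eta_T^+=\eta_T^-$, message passing thus comes arbitrarily close to the MMSE. By orthogonality, its estimate of $\mathbf 1_{b_t^k}$ is then arbitrarily close in $L^2$ to the posterior probability vector. State evolution now gives the claims on error probability. Finally, the optimum error covariance is dominated by that of message passing, and the difference of their traces can be made arbitrarily small. This completes (c).

\section{Proof of Theorem~\ref{thm:spec}}\label{app:spec}

Put $Q_T=\Id-\eta_T^+$ on the frame $[-T,0]$, and extend it by zero. By~\eqref{eq:fp}, $Q_T$ is dominated by $\beta\gamma$ times the covariance operator of $b$ on that frame. The spectral density of $b$ is bounded and integrable. In particular, $\eta_T^+$ is bounded below uniformly in $T$.

Let $\gamma\downarrow\gamma'$ in Lemma~\ref{lem:slide}, and recall that the compression of a positive operator dominates the inverse of the compression of its inverse. We find that the initial compression of $\eta_T^+$ of length $\ell$ dominates the final compression of $\eta_{T'}^+$ of the same length. We use this twice.

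With $\ell=T$, it shows that $Q_T$ increases with $T$ on each bounded interval. So it has a weak limit $Q_\infty$ on $(-\infty,0]$.

With $T=T'$, it shows that the translate of $Q_\infty$ to $(-\infty,a]$ decreases with $a$ on each half-line. Its weak limit $Q$ commutes with translations. Hence $Q$ is a multiplier $1-\eta(\omega)$, with $\eta$ admissible.

In both limits, the difference from the compressed limit is semidefinite and bounded, so the convergence is strong. The inverses of $\eta_T^+$ then converge strongly too. By~\eqref{eq:fp}, this proves the first assertion.

Next split $[0,T]$ at $T-\ell$. Let $\eta_1$ be the inverse of the compression of $(\eta_T^+)^{-1}$ to the first part. Let $\eta_2$ be the compression of $\eta_T^+$ to the second part. The chain rule, with outputs discarded and inputs revealed as in Lemma~\ref{lem:slide}, gives
\[
 I_T(\gamma\eta_T^+)\ge I_{T-\ell}(\gamma\eta_1)+I_\ell(\gamma\eta_2).
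\]
Since $\eta_1$ is a Schur complement, we also have
\[
 \det\eta_T^+=\det\eta_1\det\eta_2,\qquad \tr(\eta_T^+-\Id)\ge\tr(\eta_1-\Id)+\tr(\eta_2-\Id).
\]
Thus $\min\F_T-\min\F_{T-\ell}\ge\F_\ell(\eta_2)$. Letting $T\to\infty$ gives
\begin{equation}\label{eq:super}
 \liminf_T T^{-1}\min\F_T\ge\ell^{-1}\F_\ell\big((\Id-Q_\infty)|_{[-\ell,0]}\big).
\end{equation}

On $[-\ell,0]$ the operator $Q_\infty-Q$ is positive. Its trace is $o(\ell)$, because its trace on $[-j-1,-j]$ tends to zero as $j\to\infty$. By (P3) and the uniform bounds above, $\F_\ell$ is Lipschitz in trace norm on these operators, uniformly in $\ell$. So the right side of~\eqref{eq:super} equals $\ell^{-1}\F_\ell(\zeta_\ell)+o(1)$ with $\zeta=\eta(\omega)$.

Conversely, $\min\F_T\le\F_T(\zeta_T)$ for every admissible $\zeta$. By Szeg\H{o}'s theorem~\cite{Gre58}, $T^{-1}\tr(\zeta_T-\Id-\ln\zeta_T)$ tends to the integral in~\eqref{eq:rate}. Together these prove~\eqref{eq:rate}.

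\section{Proof of Theorem~\ref{thm:main}(a) and (c)}\label{app:conv}

We use the units of~\eqref{eq:norm}. Let $\mathcal Y_t=\sigma(b_0,y_{[0,t]})$ and $\Sigma_t=\Cov(Sb_t\mid\mathcal Y_t)$. Write
\[
 \langle f\rangle=\frac1{\bar T}\int_0^{\bar T}\EE f_t\,\dd t .
\]
We bound $\langle\tr\Sigma\rangle$ from below and from above. All estimates are uniform in $S$.

\subsection{Three lemmas}

\begin{lem}\label{lem:fano}
If some detector, with any delay, has $P_e\le\pi$, where $\pi\to0$, then
\[
 \langle\tr\Sigma\rangle\ge(1-o(1))\,Kp\,\frac{\ln(1/\pi)}{L}.
\]
\end{lem}
\begin{IEEEproof}
Duncan's theorem~\cite{Dun70} gives $I(b;y_{[0,\bar T]}\mid b_0)=L\bar T\langle\tr\Sigma\rangle$. Later outputs depend on $b_{[0,\bar T]}$ only through $b_{\bar T}$. They add at most $K\ln|\Xc|$ nats about it.

Sample the frame on a grid of spacing $\ell$, where $p\ell=\pi\ln(1/\pi)$. The grid has $n\sim\bar T/\ell$ points. For some offset, the mean error probability on the grid is at most $2\pi$.

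Given $b_0$, the samples have entropy at least
\[
 KnH(b^1_\ell\mid b^1_0)=(1-o(1))\,Knp\ell\ln(1/\pi).
\]
By Fano's inequality, their entropy given the decisions is $O(Kn\pi\ln(1/\pi))=O(Knp\ell)$. Subtract the two. Since $p\bar T\ge\nu$, the term $K\ln|\Xc|$ is negligible.
\end{IEEEproof}

\begin{lem}\label{lem:sub}
Let $\Pi_t$ be $\mathcal Y_t$-measurable orthogonal projections on $\RR^N$ with $\langle\rank\Pi\rangle=o(N)$. Then $\langle\tr\Pi\Sigma\rangle=o(Kp)$.
\end{lem}
\begin{IEEEproof}
Let $\mu(x)=O(p)$ be the drift of the chain at state $x$, and let it act on vectors componentwise. The filtering equation~\cite[Ch.~8]{Lip01} reads
\[
 \dd\,\EE[Sb_t\mid\mathcal Y_t]=\EE[S\mu(b_t)\mid\mathcal Y_t]\,\dd t+\sqrt{2L}\,\Sigma_t\,\dd\bar w_t,
\]
where $\bar w$ is the innovation Brownian motion. Apply It\^o's formula to the squared norms of $Sb_t$ and of its posterior mean, and subtract:
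\[
 \frac{\dd}{\dd t}\EE\tr\Sigma_t=p\sum_k\|s_k\|^2+2\,\EE\tr\Cov(Sb_t,S\mu(b_t)\mid\mathcal Y_t)-2L\,\EE\|\Sigma_t\|_F^2 .
\]
By independence of the users, $\tr\Cov(Sb_t)=O(K)$ and $\tr\Cov(S\mu(b_t))=O(Kp^2)$. So the middle term is $O(Kp)$ by Cauchy--Schwarz. Since $\Sigma_0=0$, integration gives
\[
 \langle\|\Sigma\|_F^2\rangle=O(Kp/L)=O\big((Kp)^2/N\big).
\]
Finally, $\langle\tr\Pi\Sigma\rangle^2\le\langle\rank\Pi\rangle\,\langle\|\Sigma\|_F^2\rangle$.
\end{IEEEproof}

The next lemma is a form of the cut-norm bound of~\cite{Rud07}.

\begin{lem}\label{lem:cut}
Let $\Gamma$ be a $K\times K$ positive semidefinite matrix with $\Gamma_{kk}\le1$ and $\|\Gamma\|\le\lambda$. Let $A$ contain each index independently with probability $q$. Then
\[
 \EE\max_{\|x\|_\infty\le1}\sum_{k,l\in A,\ k\ne l}\Gamma_{kl}x_kx_l\le4Kq\big(q\lambda+4\sqrt{q\lambda}\big).
\]
\end{lem}
\begin{IEEEproof}
Write $\|H\|_*=\max_{\|v\|_\infty\le1}\|Hv\|_1$, which is unchanged by transposition. Keep each row of a matrix $H$ with probability $q$, and call the result $H_A$. Let $\sigma_k$ be independent random signs. Symmetrization and the contraction principle give
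\[
 \EE\|H_A\|_*\le q\|H\|_*+2\,\EE\max_{\|v\|_\infty\le1}\sum_{k\in A}\sigma_k(Hv)_k
 \le q\|H\|_*+2\sqrt q\sum_l\|H_{\cdot l}\|_2 .
\]
The rows and columns of $\Gamma$ have norm at most $\sqrt\lambda$, and $\|\Gamma\|_*\le K\lambda$. For disjoint index sets $I$ and $J$, apply the inequality to the rows and then to the columns:
\[
 \EE\|\Gamma_{I\cap A,J\cap A}\|_*\le q\big(qK\lambda+2K\sqrt{q\lambda}\big)+2Kq\sqrt{q\lambda}.
\]
The off-diagonal sum is four times the average, over a uniform random partition $(I,J)$, of its part with $k\in I$ and $l\in J$.
\end{IEEEproof}

\subsection{Part (a)}

Suppose that $P_e\le p(D-\theta)$ along a subsequence, for some fixed $D>\theta$. We must show that $D\ge d(\kappa)$. By Lemma~\ref{lem:fano},
\begin{equation}\label{eq:low}
 \langle\tr\Sigma\rangle\ge(1-o(1))Kp .
\end{equation}

Fix $M>D$, and let $\phi$ be a piecewise smooth function that decreases from $\phi(0)=1$ to $\phi(M)=0$. For $t<M+\theta$ we have $\EE\tr\Sigma_t\le\EE\|S(b_t-b_0)\|^2=O(Kp)$. These times are negligible because $\bar T\to\infty$. For later $t$, consider the linear estimate
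\[
 \hat v_t=-(2L)^{-1/2}\int_{t-M}^t\phi'(t-u)\,\dd y_u .
\]
Integration by parts gives
\begin{equation}\label{eq:lin}
 Sb_t-\hat v_t=SU+n,\qquad U_k=\int_{(t-M,t]}\phi(t-u)\,\dd b_u^k .
\end{equation}
The Gaussian vector $n$ is independent of $b$, and its entries have variance $(2L)^{-1}\int\phi'^2$. Thus
\[
 \EE\|n\|^2=(1+o(1))\,Kp\,\kappa^{-1}\int_0^M\phi'^2 .
\]
We have $|U_k|\le|\Xc|$. Also, $U$ is supported on the set $A$ of users with a transition in $(t-M,t]$. Each user belongs to $A$ independently, with probability at most $Mp$.

The detector supplies a $\mathcal Y_t$-measurable list of suspected users,
\[
 B=\{k:\hat b^k_{t-\theta}\ne\hat b^k_{t-M-\theta}\}.
\]
It satisfies $\langle|B|\rangle\le K(2P_e+Mp)=O(N/L)$.

Let $\Pi_t$ project onto the span of the signatures $s_k$, $k\in B$, and of the eigenvectors of $SS^\top$ with eigenvalue above $\lambda=\beta\sqrt L$. Since $\tr SS^\top\le K$, there are at most $N/\sqrt L$ such eigenvectors. Lemma~\ref{lem:sub} therefore applies to $\Pi_t$.

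Let $S'$ be $S$ with those eigenvectors projected out, and let $U'$ be $U$ with the entries in $B$ set to zero. The posterior mean is optimal for any $\mathcal Y_t$-measurable quadratic loss. Hence
\[
 \EE\tr[(\Id-\Pi_t)\Sigma_t]\le\EE\|(\Id-\Pi_t)(SU+n)\|^2\le\EE\|S'U'+n\|^2 .
\]

The list $B$ depends on both $U$ and $n$, so we bound the cross terms uniformly over it. Apply Lemma~\ref{lem:cut} to $\Gamma=S'^\top S'$, for which $q\lambda=O(L^{-1/2})$. This gives
\[
 \EE\|S'U'\|^2\le\EE\|U'\|^2+o(Kp).
\]
Since $A$ and $n$ are independent, we also have
\[
 \EE|n^\top S'U'|\le|\Xc|\,\EE\sum_{k\in A}|n^\top s'_k|=O(Kp/\sqrt L).
\]
Combining these bounds,
\begin{equation}\label{eq:mid}
 \langle\tr\Sigma\rangle\le\langle\|U'\|^2\rangle+Kp\,\kappa^{-1}\int_0^M\phi'^2+o(Kp).
\end{equation}

It remains to bound $\|U'\|^2$. Users with two or more transitions in the window contribute $O(Kp^2)$. Suppose that $k\notin B$ has exactly one, at time $t-u$. Then $U_k^2=\phi(u)^2$, and at least one of the following holds:
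\[
 u<\theta,\qquad \hat b^k_{t-\theta}\ne b^k_{t-\theta},\qquad \hat b^k_{t-M-\theta}\ne b^k_{t-M}.
\]
Averaged over users and time, the first two events have probabilities at most $p\theta$ and $p(D-\theta)$. The third has probability $O(p)$ and is determined by the past up to $t-M$. Jointly with a later transition, it has probability $O(p^2)$. The total is at most $pD+O(p^2)$.

Now use $\phi(u)^2\le(\phi(u)^2-\phi(D)^2)^++\phi(D)^2$. This gives
\[
 \frac{\langle\|U'\|^2\rangle}{Kp}\le\int_0^D\big(\phi^2-\phi(D)^2\big)+D\phi(D)^2+o(1)=\int_0^D\phi^2+o(1).
\]
Together with \eqref{eq:low} and \eqref{eq:mid}, we obtain
\[
 1\le\int_0^D\phi^2+\frac1\kappa\int_0^M\phi'^2 .
\]
Take $\phi(u)=\cosh(\sqrt\kappa(D-u))/\cosh(\sqrt\kappa D)$ on $[0,D]$, and let $\phi$ be linear on $[D,M]$. As $M\to\infty$, the right side tends to $\tanh(\sqrt\kappa D)/\sqrt\kappa$. Hence $\kappa<1$ and $D\ge d(\kappa)$.

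\subsection{Part (c)}

The $U_k$ in~\eqref{eq:lin} are independent and centered. The linear estimate alone therefore gives
\[
 \frac{\langle\tr\Sigma\rangle}{Kp}\le\int_0^M(\phi^2+\kappa^{-1}\phi'^2)+o(1).
\]
Take for $\phi$ the function~\eqref{eq:psi} with $D=M$. By~\eqref{eq:g}, the integral is $\coth(\sqrt\kappa M)/\sqrt\kappa$, which tends to $1/\sqrt\kappa$ as $M\to\infty$. If $P_e\le\gamma^{-a}$ along a subsequence, with $a>0$, then Lemma~\ref{lem:fano} forces $a\le1/\sqrt\kappa$.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:ach}

Fix $D>d(\kappa)$, so that $g<1$ in~\eqref{eq:g}. Choose $\rho<1/8$ and $\varepsilon<1$, both positive, such that
\begin{equation}\label{eq:margin}
 (1-3\rho)^2>(1+\varepsilon)g .
\end{equation}
The step $\Delta<D$ will be small and fixed. Put $n_0=\Delta Kp$. Call an event \emph{typical} if its complement has probability $O(e^{-c_0Kp})$ for some fixed $c_0>0$.

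We show that $x_i$ has at most $9n_0$ wrong entries for all $i$, on the intersection of $O(\gamma T)$ typical events. These events are defined in terms of $S$, $b$ and $w$ only, not in terms of earlier decisions.

\subsection{The three statistics}

Since the columns of $S$ have unit norm, we separate each user's own signal by writing
\[
 \dd r_u=b_u\,\dd u+(S^\top S-\Id)(b_u-\hat x_u)\,\dd u+(2L)^{-1/2}S^\top\dd w_u .
\]
So $a$ is the sum of three terms: the average of $b$ over its window, a \emph{feedback term}, and $S^\top v_a$. The feedback term is the average of $(S^\top S-\Id)(b_u-\hat x_u)$, and $v_a$ is the averaged noise. The same holds for $c$, with noise $v_c$. For $z$, integration by parts gives
\[
 z=b_t+(S^\top S-\Id)(b_t-x_{i-1})+S^\top v_z,\qquad v_z=SV+n,
\]
where $V_k=\int_{(t,t+D]}\psi(u-t)\,\dd b_u^k$. The second term is the feedback term of $z$. The entries of $n$ are independent Gaussian with variance $(2L)^{-1}\int\psi'^2$.

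\subsection{Feedback}

By Chernoff's bound, it is typical that at most $2n_0$ users make a transition in a given grid interval. Assume inductively that all earlier estimates have at most $9n_0$ errors. Then $b_u-\hat x_u$ has at most $13n_0$ nonzero entries for every $u\le t+\Delta$. Each entry is bounded by $|\Xc|$.

We use the restricted isometry theorem~\cite[Th.~9.2]{Fou13}. With probability at least $1-2e^{-\Delta N}$, every $m\times m$ principal submatrix of $S^\top S-\Id$ has norm at most $\delta$, where
\[
 \delta^2=C\Big(\frac{m\ln(eK/m)}N+\Delta\Big)
\]
and $C$ is an absolute constant. For $m=\lceil15n_0\rceil$, \eqref{eq:norm} gives $\delta^2\le C'\Delta$, with $C'$ absolute.

On any $\lceil n_0\rceil$ coordinates, each feedback term therefore has norm at most $\delta|\Xc|\sqrt{13n_0}$. For the averages, this follows by convexity of the norm. Choose $\Delta$ so that $13C'\Delta|\Xc|^2<\rho^2$. Then each of the three feedback terms has magnitude at least $\rho$ for at most $n_0$ users.

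\subsection{Noise and undetected transitions}

The $V_k$ are independent and bounded, with $\EE V_k^2=p\int\psi^2+O(p^2)$. By Bernstein's inequality, it is typical that $\|V\|^2$ is within any fixed relative error of $Kp\int\psi^2$. Given $V$, the entries of $v_z$ are independent and sub-Gaussian, with variance $\|V\|^2/N+(2L)^{-1}\int\psi'^2$. By Bernstein's inequality again, and by \eqref{eq:norm} and \eqref{eq:g}, it is typical that
\[
 \frac{\|v_z\|^2}N\le\frac{(1+\varepsilon)g}{2L},\qquad
 \frac{\|v_a\|^2}N\le\frac{1+\varepsilon}{64L},\qquad
 \frac{\|v_c\|^2}N\le\frac{1+\varepsilon}{2\Delta L}.
\]

If $v$ is independent of $s_k$, Hoeffding's inequality gives
\[
 \Pr\{|s_k^\top v|\ge x\mid v\}\le2\exp\big(-Nx^2/(2\|v\|^2)\big).
\]
This applies to $v_a$ and $v_c$ for all users. It applies to $v_z$ for users with no transition in $(t,t+D]$, because their signatures do not enter $v_z$.

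Classify the users as follows, and impose the stated conditions on each class.
\begin{enumerate}
\item No transition in $(t-32,t+D]$. Require $|s_k^\top v_a|<1/4$ and $|s_k^\top v_z|<1-3\rho$.
\item A transition in $(t-32,t]$ and none in $(t,t+D]$. Require $|s_k^\top v_c|<1/4$ and $|s_k^\top v_z|<\rho$.
\item No transition in $(t-32,t+\Delta]$, but one or more in $(t+\Delta,t+D]$. Require $|s_k^\top v_a|<1/4$ and $|s_k^\top v_c|<1/4$.
\end{enumerate}

In class 1, each condition fails with probability $o(p)$. For $v_a$ the bound is $2e^{-2L/(1+\varepsilon)}$, and for $v_z$ we use~\eqref{eq:margin}. Classes 2 and 3 typically contain $O(Kp)$ users, and there each condition fails with probability $o(1)$.

For each of the three noise vectors, the failures are independent across users, given that vector and $b$. Their mean number is $o(Kp)$. By Chernoff's bound, it is typical that each vector causes at most $n_0$ failures.

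A user outside the three classes has a transition in $(t,t+\Delta]$, or transitions in both $(t-32,t]$ and $(t,t+D]$. The second event has probability $O(p^2)$. Typically there are at most $3n_0$ such users.

\subsection{The decision}

We have excluded at most $9n_0$ users: $3n_0$ for feedback, $3n_0$ for noise, and $3n_0$ outside the classes. Rule~\eqref{eq:rule} is correct for every other user.
\begin{itemize}
\item In class 1, $[a_k]=b_t^k$ and $|z_k-b_t^k|<1-2\rho$. The rule outputs $[a_k]$.
\item In class 2, $[c_k]=b_t^k$ and $|z_k-b_t^k|<2\rho$. If $[a_k]$ is wrong, then $|z_k-[a_k]|>1-2\rho$, and the rule outputs $[c_k]$.
\item In class 3, both $[a_k]$ and $[c_k]$ are correct.
\end{itemize}
This closes the induction.

The hypothesis on $N$ means that $Kp/\ln(\gamma T)\to\infty$. So all the typical events hold together with probability $1-o(p)$. The output $\hat b_t$ is an estimate that is at most $(D-\theta)^++\Delta$ old. Therefore
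\[
 P_e\le p\big[(D-\theta)^++10\Delta+o(1)\big].
\]
Choosing $D$ close to $d(\kappa)$ and then $\Delta$ small completes the proof.

\end{document}
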